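# Can a Population Help Evolutionary Clustering Beat Local Search?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian proved that the GSEMO, a simple multi-objective evolutionary algorithm, attains ratios approaching 3 for discrete $k$-median and 9 for $k$-means, and left their tightness open. We study his algorithm and its Pareto variant, which retains the best solution found under every bound on the number of centers. Both use the clustering cost as fitness, start from the empty set, and have no crossover. Our lower bounds hold for a class of unbiased mutations that includes bit-wise and heavy-tailed mutation. For discrete $k$-median, both algorithms need $2^{\Omega(\sqrt k)}$ iterations to reach ratio $3-\epsilon$ on some instances of size polynomial in $k$. The Pareto population does reduce the running time. For a ratio strictly between $3+2/p$ and $3+2/(p-1)$, measured against the optimum with $k-p+1$ centers, the exponent of the number of candidate centers is exactly $2p$ for the original algorithm and exactly $p+1$ for the variant, under bit-wise mutation. For $k$-means with suitably chosen candidate sets, neither algorithm reaches ratio $9-\epsilon$ in polynomial time.

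## I. Introduction

Evolutionary algorithms (EAs) are widely used for clustering, and Qian [1] gave their first approximation guarantees. For discrete $k$-median with candidate set $F$, the GSEMO reaches ratio $(3+2/p)/(1-\epsilon)$ within an expected number of iterations that depends on $|F|$ as $|F|^{2p}$. For $k$-means, the ratio approaches 9. Both proofs show that the GSEMO imitates $p$-swap local search [2], [3]. Qian asks whether the ratios are tight, and whether components such as heavy-tailed mutation [4] can improve them.

The known bad local optima do not settle these questions. One must show that the EA reaches such an optimum, and that the rest of its population cannot lead it out.

The second issue depends on the formulation. The algorithm of [1], which we call GSEMO$^+$, minimizes the cost and maximizes the number of centers. These objectives do not conflict, so its population tends to collapse to one solution. The natural remedy is to minimize both, as in Pareto optimization for subset selection [5], [6]. The resulting GSEMO$^-$ performs greedy insertion, greedy deletion and local search at all sizes, and an improvement found at one size can spread to the others.

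In this paper, we prove the following for both algorithms, started from the empty set.

- **The limit 3 is tight for discrete $k$-median.** On some instances of size polynomial in $k$, reaching ratio $3-\epsilon$ takes $2^{\Omega(\sqrt k)}$ iterations with probability $1-2^{-\Omega(\sqrt k)}$ (Theorem 1). Heavy-tailed mutation and polynomially many restarts therefore do not help.
- **The population roughly halves the exponent.** For $p\ge2$, any fixed ratio below $3+2/(p-1)$ requires $\Omega(|F|^{2p})$ iterations of GSEMO$^+$ and $\Omega(|F|^{p+1})$ iterations of GSEMO$^-$, even against the optimum with $k-p+1$ centers (Theorem 2). The first bound matches [1]. We match the second for bit-wise mutation, obtaining ratio $(3+2/p)/(1-\epsilon)$ against that optimum (Theorem 3).
- **The limit 9 is tight for $k$-means over a given candidate set.** No polynomial number of iterations guarantees ratio $9-\epsilon$ relative to the best $k$ candidates (Theorem 4). As in the lower bound of [3], the candidate set is part of our construction. It is not the particular approximate centroid set used in [1].

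The main new tool is a *firewall*. This is a part of the instance that costs almost nothing in an optimal solution, yet separates the small members of the population from the large ones. The small members may discover the optimal centers, but they cannot pass them upward.

The local optima behind the firewall adapt the examples of Arya et al. [2] (see also [7]) and Kanungo et al. [3]. Our upper bound uses the reassignment argument of [2] in the form given in [8]. Those lower bounds, like the one for reverse greedy [9], concern a single current solution. Our bounds do not reflect computational hardness. Local search with a modified objective achieves $2.836+\epsilon$ for $k$-median [7], other methods achieve $2+\epsilon$ [10], and recent preprints report ratios below 2 [11] and $1+2/e+\epsilon$ [12].

Section II introduces the problems and algorithms. Section III constructs the firewall. Sections IV and V give the lower and upper bounds for discrete $k$-median, Section VI treats $k$-means, and Section VII concludes.

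## II. Preliminaries

### A. $k$-Clustering

We are given $n$ data points $\mathcal D$, also called clients, a set $F$ of $N$ candidate centers, and an integer $k\le N$. The cost of $X\subseteq F$ is
$$f(X)=\sum_{v\in\mathcal D}\min_{s\in X}d(v,s),\qquad f(\emptyset)=\infty .$$
For discrete $k$-median, $d$ is a metric. For $k$-means, it is the squared Euclidean distance. Let $\mathrm{OPT}_j$ be the least cost of $j$ candidates. We identify subsets of $F$ with bit strings, and a *solution* is a subset of size at most $k$.

### B. GSEMO

The population $P$ starts as $\{\emptyset\}$. Each iteration selects a parent from $P$ and mutates it. The offspring is discarded if its size exceeds $k$ or a member strictly dominates it. Otherwise it enters $P$, and the members that it weakly dominates are removed. GSEMO$^+$ maximizes $(-f(X),|X|)$, and GSEMO$^-$ maximizes $(-f(X),-|X|)$. In both cases $|P|\le k+1$.

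The *standard* versions select the parent uniformly and flip each bit independently with probability $1/N$. Our lower bounds allow more general unbiased operators [13].

**Definition 1 (Admissible Variation).** A parent and a number $\ell$ are chosen, possibly depending on the history, and a uniformly random set of $\ell$ bits is flipped. There is a constant $q>0$ such that every pair (member, $\ell$) with $\ell\in\{1,2\}$ always has probability at least $q/(k+1)$.

This covers uniform selection with bit-wise or heavy-tailed mutation. Two solutions differ in at most $2k$ bits. So for disjoint sets $B_1,B_2$ of bits, a union bound gives
$$\Pr[\text{the offspring is a solution, and at least }s_i\text{ bits of }B_i\text{ flip for }i=1,2]\le\prod_{i=1}^2\Big(\frac{2k|B_i|}{N}\Big)^{s_i}. \tag{1}$$

For GSEMO$^-$, let $g(j)=\min\{f(X):X\in P,\ |X|\le j\}$. It is non-increasing both in $j$ and in time. The empty set stays in $P$, and every member satisfies $f(X)=g(|X|)$.

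We call $P$ *closed under* $W$ if $g(|X|+1)\le f(X\cup\{v\})$ for all $v\in W$ and all members with $|X|<k$. In that case $g(j)-g(j+1)$ is at least the saving from inserting any $v\in W$ into the member attaining $g(j)$.

## III. A General Construction of Hard Instances

We describe an instance by weighted clients and distinct *sites*. The candidates will be copies of the sites. A site is *open* in a solution if one of its copies is selected, and *closed* otherwise.

Rational weights are realized by scaling and repeating clients. Coincident points can be separated as follows. In the metric case, add a tiny $\eta>0$ to the distance between any two distinct points. In the Euclidean case, spread the clients on a tiny circle in two new coordinates, and the candidates on a concentric one in two further coordinates. Either change adds the same arbitrarily small constant to the cost of every nonempty solution, so we ignore it.

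Throughout, $1/\delta\ge8$ is a power of two.

**Definition 2 (Core).** A core consists of clients and sites $\{h\}\cup T\cup O$. We call $h$ the *hub* and $T$ the *trap*. For $Y\subseteq T\cup O$, let $\varphi(Y)$ be the cost of serving the core's clients from $Y\cup\{h\}$. The *excess* of $Y$ is
$$\mathrm{ex}(Y)=\min_{\pi\in[1,1+\delta]}\big\{\varphi(Y)-\varphi(T)+\pi(|Y|-|T|)\big\}.$$

The excess compares $Y$ with the trap when each center has price $\pi$. The firewall will impose such a price.

Let $K=|T|+|O|$, and fix integers $r\ge0$ and $0\le\sigma\le|T|$. For a positive integer $w$, put
$$b=10w,\quad \lambda=b/\delta,\quad m=2\lambda+b,\quad E_0=2r\lambda/\delta,\quad E=E_0+rm.$$
These quantities are linear in $w$, so we can take $w$ large enough that
$$\lambda\varphi(T)+mK+E\le w^2. \tag{2}$$
In particular, $K\le w$ and $r\le w$.

**Definition 3 (Hard Instance).**

1. *Firewall.* Create a site for each row, column and cell of an $m\times b$ table. Put a unit client at every row site and every cell site. Among these sites and $h$, set $d=\lambda$ for the pairs (hub, row), (cell, its row) and (cell, its column). Set $d=\lambda+1$ for all other distinct pairs.
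2. *Gluing.* Multiply the core's values of $d$ by $\lambda$. For $v$ in the core and $v'$ in the firewall, set $d(v,v')=d(v,h)+d(h,v')$. Put a client at $h$, so heavy that every solution with $h$ closed costs more than $f(\{h\})+w^2$.
3. *Budget.* Let $k_0=|T|+1$, $J=m+mb-\sigma$ and $k=k_0+J$.
4. *Copies.* Split the set $V$ of sites into tiers: $V_1=T\cup\{h\}$, $V_2$ the rows and cells, $V_3$ the columns, and $V_4=O$. Give each site of $V_i$ exactly $M^{4-i}$ copies, where $M\ge|V|$.

The firewall is a metric space, because its nonzero distances are within a factor 2 of each other. It is also realizable by squared Euclidean distances. To see this, let $A$ be the adjacency matrix of the pairs with value $\lambda$. These pairs form three star forests, so $\|A\|\le3\sqrt m\le\lambda$. Vectors with Gram matrix $((\lambda+1)I+A)/2$ then have the required squared distances. In the Euclidean case, gluing means placing the two parts in orthogonal subspaces through $h$.

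For a solution $X$, let $Y$ be its open sites in $T\cup O$. Let $x,y,z$ count its open rows, columns and cells, and put $t=x+y+z$. Let $u$ count the closed cells whose row and column are also closed. If $h$ is open, then
$$f(X)=\lambda\varphi(Y)+\psi(X),\qquad \psi(X)=\lambda(m+mb-x-z)+u. \tag{3}$$

For integers $j$, define
$$\psi_j=\lambda(m+mb-j)+b\max\{m-j,0\},\qquad \gamma(j)=\lambda\varphi(T)+\psi_j .$$
For $0\le j\le J$, the value $\gamma(j)$ is the cost of opening $V_1$ and $j$ further sites, taking rows first and then cells. The algorithms will be unable to go below
$$\gamma^*=\gamma(J)=\lambda(\varphi(T)+\sigma).$$
By (2), $\gamma^*+E\le w^2$.

The *level* $j$ of $X$ is its number of open sites minus $k_0$. We call $X$ *competitive* if $j<0$, or if both of the following hold:

- $f(X)\le\gamma(j)+E$;
- $f(X)<\gamma(j)-w^2$ in case $\lambda+3w\le j\le\lambda+6w$.

The *chamber* is $\mathcal A=\{X: t\ge\lambda+4w,\ y\le2w\}$. Lemma 1 shows that all cheap solutions lie in the chamber, and that the competitive solutions in it are far from its boundary.

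**Lemma 1.** Let $X$ be a solution of level $j$.

(a) If $X\notin\mathcal A$ or $\mathrm{ex}(Y)\ge0$, then $f(X)\ge\gamma^*$.

(b) If $X\in\mathcal A$ is competitive, then $\mathrm{ex}(Y)\le E/\lambda$, $y<w$ and $t>\lambda+5w$.

*Proof.* First let $X\in\mathcal A$ have $h$ open. If $t\ge m$, then $\psi(X)-\psi_t\ge\lambda y\ge2wy$. If $t<m$, then
$$u\ge(m-x)(b-y)-z\ge(m-t+y)(b-y),$$
and hence
$$\psi(X)-\psi_t=\lambda y+u-b(m-t)\ge y(t-\lambda-y)\ge2wy.$$
Moreover, $j-t=|Y|-|T|$, and $\psi_t-\psi_j=\lambda\pi(j-t)$ for some $\pi\in[1,1+\delta]$. Therefore
$$f(X)\ge\gamma(j)+\lambda\,\mathrm{ex}(Y)+2wy. \tag{4}$$

(a) If $h$ is closed, then $f(X)>w^2\ge\gamma^*$. Suppose $h$ is open. If $t<\lambda+4w$, then $\psi(X)\ge\lambda mb>w^2$. If $y>2w$, then $x+z\le k-1-y\le m+mb-w$, so $\psi(X)\ge\lambda w>w^2$. In the remaining case, use (4) and $j\le J$.

(b) Here $j\ge0$, so $f(X)\le\gamma(0)+E\le f(\{h\})+w^2$, and $h$ is open. The bound on the excess follows from (4). By (2),
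$$\lambda\,\mathrm{ex}(Y)\ge-\lambda\varphi(T)-(\lambda+b)K\ge-w^2 .$$
If $y\ge w$, then (4) gives $f(X)\ge\gamma(j)+w^2>\gamma(j)+E$. If $t\le\lambda+5w$, then $\lambda+3w\le j\le\lambda+6w$ because $|j-t|\le K$, while (4) gives $f(X)\ge\gamma(j)-w^2$. Both contradict competitiveness. ∎

We next show that the population becomes competitive before it has used many sites of $O$. We need two conditions on the core.

**(C1)** If $|Y\cap O|\le r$ and $v\in T\setminus Y$, then $\varphi(Y)-\varphi(Y\cup\{v\})\ge1+\delta$.

**(C2)** If a population of GSEMO$^-$ is closed under $V_1$, and each member opens at most $r$ sites of $O$, then $g(k_0)\le\gamma(0)+E_0$.

**Lemma 2.** Assume (C1) and (C2), and let $Q$ be the number of values taken by $f$. Run either algorithm with admissible variation. Except with probability at most $\big(16|V|^7Q/(qM)\big)^{r+1}$, it completes an initial stage such that:

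(a) every solution generated during the stage opens at most $r$ sites of $O$;

(b) from the end of the stage on, all members are competitive, and GSEMO$^+$ has a member of size $k$ and cost at most $\gamma^*+E$;

(c) in each later iteration, the probability that a parent outside $\mathcal A$ produces an accepted offspring in $\mathcal A$ is at most $(2|V|^2/M)^w$.

*Proof.* We divide the stage into phases, each with an index $i\in\{2,3\}$. A *stray* is a 0-bit of a tier above $i$ that is flipped in an offspring of size at most $k$. Each site of tier at most $i$ owns at least a fraction $M^{1-i}/|V|$ of the bits. The higher tiers together own at most a fraction $|V|M^{-i}$. Put $\xi=4|V|^6/(qM)$.

*Phases of GSEMO$^-$.* The first phase has $i=2$ and the second has $i=3$. Each ends when $P$ is closed under $V_1\cup\dots\cup V_i$. An iteration makes *progress* if some $g(j)$ decreases. During a phase, this has probability at least $qM^{1-i}/((k+1)|V|)$. By (1), at least $s$ strays occur with probability at most $(2k|V|M^{-i})^s$.

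*Phase of GSEMO$^+$.* There is one phase, with $i=2$. It ends when $P$ is a single solution of size $k$ that cannot be improved by swapping one selected candidate for a copy of a site in $U=V_1\cup V_2$.

The cheapest member is also the smallest. Progress means that the least cost in $P$ decreases, or that it stays equal while the size of the cheapest member increases. There are two cases.

- If the cheapest member has size below $k$, adding any bit to it makes progress. This has probability at least $q/(2(k+1))$, and strays are bounded as above.
- Otherwise an improving swap exists, and it occurs with probability at least $2q/((k+1)NM|V|)$. A stray now requires a 1-bit to flip as well. By (1), at least $s\ge1$ strays occur with probability at most $(2k^2/N)(2k|V|M^{-2})^s$.

*Counting strays.* Since $k\le|V|$, in all cases
$$\Pr[\text{at least }s\text{ strays}]\le\xi^s\Pr[\text{progress}]\qquad(s\ge1).$$
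Call an iteration *active* if it makes progress or has a stray. Given the past, the next active iteration has at least $s$ strays with probability at most $\xi^s$.

Progress occurs at most $(k+1)Q$ times, so the stage ends almost surely. If it contains $r+1$ strays, the first $r+1$ occur within the first $(k+1)Q+r+1\le4kQ$ active iterations. A union bound over their positions bounds the probability by $(4kQ\xi)^{r+1}$. From now on, assume that there are at most $r$ strays. This gives (a).

*Proof of (b) for GSEMO$^+$.* Let $X$ be the member at the end of the phase. It opens $h$, since otherwise swapping in $h$ would improve it. Inserting any closed site of $U$ lowers the cost, and $|U|=k+\sigma\ge k$. Hence $X$ has no two copies of one site.

It follows that at most $\sigma+r<m$ sites of $U$ are closed, so some row is open together with all its cells. Closing one of these cells costs at most $\lambda$, also after an insertion. Thus no insertion from $U$ saves more than $\lambda$. By (C1), all of $T$ is open. Also $u=0$, because the row of a cell counted by $u$ would save at least $\lambda+1$. Therefore
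$$f(X)\le\lambda\varphi(T)+\lambda(\sigma+r)\le\gamma^*+E.$$
The population keeps a member of size $k$ that is at least as good, and all other members are cheaper. They are all competitive, since $\gamma^*+E\le w^2$ and $\gamma(j)\ge\lambda mb>2w^2$ for $j\le\lambda+6w$.

*Proof of (b) for GSEMO$^-$.* Write $G(j)=g(k_0+j)$, and consider the end of the first phase. By closure, $g(1)\le f(\{h\})$, so the member attaining $G(j)$ opens $h$. By (C2), $G(0)\le\gamma(0)+E_0$. For $0\le j<J$, one of the following holds for this member.

- Some site of $T$ is closed. Inserting it saves at least $\lambda+b$, by (C1).
- All of $T$ is open and $j<m$. Then $x+z<m$, so some row is closed together with all its cells. Inserting that row saves $\lambda+b-y\ge\lambda+b-r$.
- All of $T$ is open and $j\ge m$. Some row or cell is closed, and inserting it saves at least $\lambda$.

Summing these savings gives
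$$G(j)\le\gamma(j)+E_0+rm=\gamma(j)+E\qquad(0\le j\le J). \tag{5}$$

Now consider the end of the second phase. We claim that
$$G(j)\le\gamma(0)+E_0-j(m-w)\qquad(0\le j\le b-K). \tag{6}$$
This holds for $j=0$. Suppose it holds for some $j<b-K$, and let $X$ attain $G(j)$. Then $t\le K+j<b$, so some column is closed. By (3),
$$f(X)\ge\psi_0-(\lambda+b)(x+z)-my\ge\psi_0-m(K+j)+\lambda(x+z).$$
Comparing with (6) and using (2), we get
$$\lambda(x+z)\le\lambda\varphi(T)+mK+E_0+jw\le11w^2.$$
Thus $x+z\le w$. Inserting a closed column saves at least $m-x-z\ge m-w$, which proves (6).

At each further level below $\lambda+6w$, some row is closed, and inserting it saves at least $\lambda$. Also $\gamma(j)=\gamma(0)-(\lambda+b)j$ for $j\le m$. So for $\lambda+3w\le j\le\lambda+6w$,
$$G(j)-\gamma(j)\le E_0+mK+bw-b(\lambda+b-j)\le11w^2-40w^2<-w^2. \tag{7}$$
Bounds (5) and (7) persist, because $g$ never increases. A member of level $j\ge0$ has cost $g(|X|)\le G(j)$, so it is competitive.

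*Proof of (c).* By (b) and Lemma 1(b), such a step raises $t$ by more than $w$ or lowers $y$ by more than $w$. It therefore flips more than $w$ bits of $V_2\cup V_3$. Apply (1). ∎

## IV. Lower Bounds of the GSEMO for Discrete $k$-Median Clustering

Our first core is the *biclique core*. Given a positive integer $R$, let $a=4R/\delta$, $|O|=a$, $|T|=a/\delta$ and $\omega=(1+2\delta)/(2a)$. For each pair in $O\times T$, join a unit client to both sites by edges of length $\omega$. Join $h$ to every other site by an edge of length $2\omega$, and take the shortest-path metric.

A client pays $\omega$ if one of its two sites is open, and $3\omega$ otherwise. With $i=|Y\cap O|$, this gives
$$\varphi(Y)=B+(1+2\delta)(1-i/a)\,|T\setminus Y|,\qquad B=\frac{(1+2\delta)a}{2\delta}. \tag{8}$$
For $i\le2R$, we have $(1+2\delta)(1-i/a)\ge(1+2\delta)(1-\delta/2)\ge1+\delta$. Hence
$$\mathrm{ex}(Y)\ge i\qquad(i\le2R). \tag{9}$$

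In this core alone, greedy insertion starting from $h$ would select $O$, which reaches the cost of $T$ with far fewer centers. Theorem 1 shows that the firewall keeps this saving away from the large solutions.

**Theorem 1.** Fix $\epsilon>0$. There are discrete $k$-median instances with arbitrarily large $k$, and with $n$ and $|F|$ polynomial in $k$, such that the following holds for GSEMO$^+$ and GSEMO$^-$ with admissible variation. With probability $1-2^{-\Omega(\sqrt k)}$, no solution of cost at most $(3-\epsilon)\mathrm{OPT}_k$ is generated in the first $2^{\Omega(\sqrt k)}$ iterations.

*Proof.* Use the biclique core with $r\to\infty$, $R=(2/\delta+4)r$ and $\sigma=|T|-|O|$. Opening $h$, $O$ and all rows and cells uses $k$ centers and costs $\lambda B$. Thus
$$\frac{\gamma^*}{\mathrm{OPT}_k}\ge1+\frac{\sigma}{B}=1+\frac{2(1-\delta)}{1+2\delta}>3-\epsilon$$
for a small constant $\delta$.

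Condition (C1) follows from (8). For (C2), closure gives $g(1)\le f(\{h\})$. For $1\le j<k_0$, the member attaining $g(j)$ opens $h$ and leaves some site of $T$ closed. Inserting that site saves at least $\lambda(1+2\delta)(1-r/a)$. Summing gives
$$g(k_0)\le\gamma(0)+\lambda(1+2\delta)r/\delta\le\gamma(0)+E_0 .$$

Take $w$ to be a sufficiently large constant multiple of $a$. Then (2) holds, $k$ and $|V|$ are $\Theta(r^2)$, and $\lambda\omega$ is an integer. All distances and weights are polynomially bounded integers, so $Q$ is polynomial in $k$. We can therefore choose $M$ polynomial in $k$ so that $2|V|^2/M\le1/2$ and Lemma 2 fails with probability at most $2^{-r}$.

Call a solution *safe* if it lies outside $\mathcal A$ or opens fewer than $R$ sites of $O$. Safe solutions cost at least $\gamma^*$, by (9) and Lemma 1(a). All solutions of the initial stage are safe. While all members are safe, an offspring solution of cost below $\gamma^*$ would be accepted. So it suffices to bound the time until an unsafe solution is accepted.

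By Lemma 1(b), an unsafe member has
$$\mathrm{ex}(Y)\le E/\lambda\le(2/\delta+3)r<R.$$
By (9), it opens more than $2R$ sites of $O$. Producing it from a safe parent in $\mathcal A$ requires flipping more than $R$ bits of $O$, which has probability at most $2^{-R}$ by (1). Producing it from a parent outside $\mathcal A$ has probability at most $2^{-w}$, by Lemma 2(c). As $R,w\ge r$, a union bound over $2^{r/2}$ iterations completes the proof. ∎

For ratios above 3, we add stars with $p$ leaves to the core. Replacing the center of a star by all its leaves is profitable, but no partial replacement is. This move needs $p+1$ flips if the size may grow, and $2p$ flips if it may not.

**Theorem 2.** Fix integers $p\ge2$ and $c\ge0$, and a ratio $\alpha<3+2/(p-1)$. There are discrete $k$-median instances with $|F|\to\infty$, fixed $k$ and $n$, and a bounded ratio of largest to smallest nonzero distance, with the following property. Under admissible variation, the probability of generating a solution of cost at most $\alpha\,\mathrm{OPT}_{k-c}$ within $\tau$ iterations is at most
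$$o(1)+O(\tau/|F|^{2p})\ \text{ for GSEMO}^+,\qquad o(1)+O(\tau/|F|^{p+1})\ \text{ for GSEMO}^-.$$
In particular, the expected numbers of iterations are $\Omega(|F|^{2p})$ and $\Omega(|F|^{p+1})$.

*Proof.* Start from the biclique core, with $R\ge\max\{p,c\}$ divisible by $p-1$. Add $n_0=(a/\delta-a)/(p-1)$ stars. The center of each star belongs to $T$, carries a client of weight $\delta$, and is joined to $h$ by an edge of length 2. Its $p$ leaves belong to $O$, carry unit clients, and are joined to the center by edges of length $1-\delta$. Now $|O|=|T|$.

Set $r=\sigma=0$, so that $E=0$. Fix $w\ge6p$ satisfying (2), and let $M\to\infty$. Then $N=\Theta(M^3)$.

Opening $h$, $O$, all rows and all but $c$ cells shows that
$$\frac{\gamma^*}{\mathrm{OPT}_{k-c}}\ge\frac{B+p(1-\delta)n_0}{B+\delta n_0+c}.$$
As $\delta\to0$, we have $n_0/B\to2/(p-1)$ and $c/B\to0$. The right side thus tends to $3+2/(p-1)$, and we fix $\delta$ so that it exceeds $\alpha$.

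When all of $O$ is closed, each site of $T$ lowers $\varphi$ by a fixed amount, either $1+2\delta$ or $2p+2\delta$. This gives (C1). A solution of size at most $j\le|T|$ that opens $h$ misses one of the $j$ sites of $T$ with the largest savings. Summing over $j$ gives (C2). So Lemma 2 fails with probability $o(1)$.

Suppose that $|Y\cap O|\le2R$, and fix $\pi\in[1,1+\delta]$. The expression defining the excess splits over the biclique and the stars. By (9), the biclique contributes at least its number of open sites of $O$. A star with $i$ open leaves contributes as follows.

- If the center is open, it contributes $i(\pi-1+\delta)\ge i\delta$.
- If the center is closed and $i=0$, it contributes $2p+2\delta-\pi>0$.
- If the center is closed and $1\le i<p$, it contributes $(1-\delta)(p-2i+\delta)+\pi(i-1)\ge(1-\delta)(p-i-1+\delta)>0$.

Call a star *converted* if its center is closed and all its leaves are open. If no star is converted, we have shown that $\mathrm{ex}(Y)\ge0$. Equality then requires all of $O$ to be closed and all star centers to be open.

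Now call a solution safe if it lies outside $\mathcal A$ or opens no site of $O$. Safe solutions cost at least $\gamma^*$, and the initial stage generates only safe solutions. After that stage, every member in $\mathcal A$ has $\mathrm{ex}(Y)\le0$, by Lemma 1(b). Hence a safe member in $\mathcal A$ opens all star centers. An unsafe member either opens more than $2R$ sites of $O$ or has a converted star.

The first unsafe member therefore arises in one of three ways.

1. Its parent lies outside $\mathcal A$. This has probability $O(M^{-w})=O(N^{-2p})$ per iteration.
2. More than $2R\ge2p$ bits of $O$ are flipped. By (1), this has probability $O(N^{-2p})$.
3. At least $p$ zero bits of $O$ and at least one 1-bit are flipped. By (1), this has probability $O(N^{-p-1})$.

This proves the bound for GSEMO$^-$. For GSEMO$^+$, the member of size $k$ costs at most $\gamma^*$. A smaller member would have to be strictly cheaper, so there is none while all members are safe. The parent thus has size $k$, and the third case requires flipping at least $p$ of its 1-bits. By (1), its probability is $O(N^{-2p})$. ∎

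## V. A Matching Upper Bound for Discrete $k$-Median Clustering

Theorem 3 of [1] shows that the standard GSEMO$^+$ reaches cost $\frac{3+2/p}{1-\epsilon}\mathrm{OPT}_k$ in $O(|F|^{2p})$ expected iterations when $k$, $n$, $\epsilon$ and the distance ratio are fixed. We now show that $p+1$ flips suffice for GSEMO$^-$.

The members of different sizes need not be related. We therefore look for a size at which $g$ is almost convex, and charge insertions against deletions there. Auxiliary notation in this section is independent of Sections III and IV.

Call $P$ *$\zeta$-stable* if $g(1)<\infty$ and $f(X')\ge(1-\zeta)g(|X'|)$ for every nonempty solution $X'$ within Hamming distance $p+1$ of a member.

**Lemma 3.** Let $2\le p\le k$, $0<\epsilon<1$, $k'=k-p+1$ and $\zeta=\epsilon/(8k^2)$. For discrete $k$-median, every $\zeta$-stable population of GSEMO$^-$ satisfies $(1-\epsilon)g(k)\le(3+2/p)\mathrm{OPT}_{k'}$.

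*Proof.* Put $\beta=p/(p+1)$. For $1\le i\le k'$, let
$$a_i=\max_{1\le t\le p-1}\frac{g(i)-g(i+t)}{t}.$$
Let $j\le k'$ be the largest index such that $j=1$ or $g(j-1)-g(j)\ge\beta a_j$. Then
$$g(i)-g(i+1)<\beta a_{i+1}\qquad(j\le i<k'). \tag{10}$$
This implies $a_j\le a_{j+1}\le\dots\le a_{k'}$. Starting at $i$, repeatedly advance by a maximizing $t$ until the index exceeds $k'$. The last index is at most $k$, so
$$g(i)-g(k)\ge(k'+1-i)a_i\qquad(j\le i\le k'). \tag{11}$$

Let $X$ attain $g(j)$, and let $O$ be an optimal set of $k'$ centers. Assign each $o\in O$ to a nearest center of $X$. Let $O_s$ be the set assigned to $s\in X$, and put $L=\{s\in X:O_s=\emptyset\}$. Define
$$R_s=2\sum_{v\text{ served by }s\text{ in }X}d(v,O),\qquad \Gamma_o=\sum_{v\text{ served by }o\text{ in }O}\big(d(v,X)-d(v,O)\big).$$
Then $\sum_sR_s=2\,\mathrm{OPT}_{k'}$ and $\sum_o\Gamma_o=g(j)-\mathrm{OPT}_{k'}$.

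Clearly $f(X\cup\{o\})\le g(j)-\Gamma_o$. For $O_s\subseteq O'\subseteq O$, we also have
$$f\big((X\setminus\{s\})\cup O'\big)\le g(j)-\sum_{o\in O'}\Gamma_o+R_s. \tag{12}$$
To see this, send the clients of $O'$ to their optimal centers. Any other client $v$ of $s$ has an optimal center $o$ assigned to some $s'\ne s$. Then $d(v,s')\le d(v,o)+d(o,s)\le d(v,s)+2d(v,o)$.

Put $\vartheta=\zeta g(j)$, $\mu=\min_{s\in L}R_s$ (infinite if $L$ is empty), and $\nu=\min\{\mu,\ g(j)-g(j+1)\}$. Stability gives three bounds.

1. If $1\le|O_s|\le p$, replacing $s$ by $O_s$ shows that $\sum_{o\in O_s}\Gamma_o\le R_s+(|O_s|-1)a_j+\vartheta$.
2. Inserting $o$, or swapping it for a center of $L$, shows that $\Gamma_o\le\nu+\vartheta$.
3. If $L\ne\emptyset$, then $j\ge2$, and deleting a center of $L$ shows that $g(j)+\mu\ge(1-\zeta)(g(j)+\beta a_j)$. As $a_j\le g(j)$, we get $\beta a_j\le\mu+2\vartheta$.

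Let $\pi=\max\{a_j,\nu/\beta\}$. Use the first bound when $1\le|O_s|\le p$. When $|O_s|>p$, use the second together with $|O_s|\nu\le(|O_s|-1)\pi$. Summing yields
$$g(j)-\mathrm{OPT}_{k'}\le\sum_{s\notin L}R_s+\pi\,(k'-|X|+|L|)+k\vartheta .$$
The third bound and $\nu\le\mu$ give $\pi|L|\le\beta^{-1}\sum_{s\in L}R_s+3k\vartheta$. Hence
$$g(j)\le(3+2/p)\mathrm{OPT}_{k'}+\pi(k'-|X|)+4k\vartheta. \tag{13}$$

Let $H=g(j)-g(k)$. We claim that $\pi(k'-|X|)\le(1-\frac1{2k})H$. If $|X|<j$, then $g(j-1)=g(j)$, so $a_j=\nu=\pi=0$. The case $|X|=k'$ is immediate. It remains to consider $|X|=j<k'$.

- If $\pi=a_j$, then $H\ge(k'-j+1)\pi$ by (11).
- Otherwise $\beta\pi=\nu\le g(j)-g(j+1)<\beta a_{j+1}$ by (10). Applying (11) at $j+1$ gives $H\ge(k'-j+\beta)\pi$.

In both cases $H\ge(k'-j+\frac12)\pi$, which proves the claim.

Finally, $4k\vartheta=\frac{\epsilon}{2k}(g(k)+H)\le\epsilon g(k)+\frac{H}{2k}$. Substituting into (13), the terms in $H$ cancel and the lemma follows. ∎

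**Theorem 3.** Let $2\le p\le k$ and $0<\epsilon<1$. On a discrete $k$-median instance with $\mathrm{OPT}_k>0$, the standard GSEMO$^-$ finds a solution of cost at most $\frac{3+2/p}{1-\epsilon}\mathrm{OPT}_{k-p+1}$ within
$$O\Big(\frac{k^4|F|^{p+1}}{\epsilon}\Big(1+\log\frac{\max_{s\in F}f(\{s\})}{\mathrm{OPT}_k}\Big)\Big)$$
expected iterations.

*Proof.* Mutating the empty set makes $g(1)$ finite within $e(k+1)$ expected iterations. After that, each of $g(1),\dots,g(k)$ lies between $\mathrm{OPT}_k$ and $\max_sf(\{s\})$.

Let $\zeta=\epsilon/(8k^2)$. While $P$ is not $\zeta$-stable, each iteration multiplies some $g(j)$ by at most $1-\zeta$ with probability at least $1/(e(k+1)N^{p+1})$. This can happen at most $(k/\zeta)\ln(\max_sf(\{s\})/\mathrm{OPT}_k)$ times. Once $P$ is stable, apply Lemma 3. ∎

Consider a target cost $\alpha\,\mathrm{OPT}_{k-p+1}$ with $3+2/p<\alpha<3+2/(p-1)$. By Theorems 2 and 3 and [1], the worst-case exponent of $|F|$ is exactly $2p$ for the standard GSEMO$^+$ and exactly $p+1$ for the standard GSEMO$^-$. For GSEMO$^+$, the same holds for the target $\alpha\,\mathrm{OPT}_k$.

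## VI. Lower Bound of the GSEMO for $k$-Means Clustering

Since the firewall is Euclidean, we only need a Euclidean core. We use a hypercube version of the lattice example of [3], with some heavy clients added to ensure (C2). Recall that $\mathrm{OPT}_k$ is the optimum over the candidates, so the gap is not caused by a lack of good candidates. The bound holds all the more against the continuous optimum.

**Theorem 4.** Fix $\epsilon>0$ and an integer $p\ge1$. There are an integer $k$, a fixed Euclidean data set, and arbitrarily large candidate sets $F$ with the following property. Under admissible variation, the probability that GSEMO$^+$ or GSEMO$^-$ generates a solution of $k$-means cost at most $(9-\epsilon)\mathrm{OPT}_k$ within $\tau$ iterations is at most $o(1)+O(\tau/|F|^p)$.

*Proof.* Let $R\ge p$ be a power of two, $\Delta=4R/\delta$ and $\theta=(1+2\delta)/4$. Let $O$ and $T$ be the even and odd vertices of $\{0,1\}^\Delta$. On each edge of the cube, put a client of weight $2/\Delta$ at distance $\theta$ from the even end. Place $h$ at distance at least 2 from the cube.

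A client has squared distance $\theta^2$ to its even end and $(1-\theta)^2$ to its odd end. Its squared distance to any other site is at least $1+\theta^2$, with equality for the other neighbors of its even end.

Label the coordinates by the elements of $\mathbb F_2^{\log_2\Delta}$. Call an odd vertex an *anchor* if the labels of its 1-coordinates sum to zero. Every even vertex has exactly one neighboring anchor, so there are $|T|/\Delta$ anchors. Put an additional client at each anchor. Their weights do not affect $\varphi(T)$.

Set $r=\sigma=0$, and fix $w\ge3p$ satisfying (2). Order the anchors and choose their weights from last to first. Make each client so heavy that, when its anchor is closed, its cost exceeds the total cost under $\{h\}$ of the later anchors' clients and of all non-anchor clients. Choose the weight at the hub last.

Let $i=|Y\cap O|$. Compared with $T$, the edge clients of each open even vertex save $2(1-2\theta)=1-2\delta$ in total. Each closed odd vertex has at least $\Delta-i$ edges with both ends closed, and the squared distance of each such client rises by at least $2\theta$. Thus
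$$\varphi(Y)-\varphi(T)\ge-(1-2\delta)i+(1+2\delta)(1-i/\Delta)|T\setminus Y|.$$
As in (9), it follows that
$$\mathrm{ex}(Y)\ge2\delta i\qquad(i\le2R). \tag{14}$$

When $i=0$, opening an odd vertex lowers $\varphi$ by at least $4\theta=1+2\delta$. This gives (C1).

For (C2), let $S_j$ consist of $h$ and the first $j$ anchors. By the choice of weights, every solution of cost at most $f(S_j)$ opens $S_j$. Closure and induction therefore give $g(j+1)\le f(S_j)$. Once all anchors are included, each further size up to $k_0$ lowers $g$ by at least $\lambda(1+2\delta)$. Every even vertex is adjacent to an anchor, so the cost of $h$ and all anchors exceeds $\gamma(0)$ by exactly $\lambda(1+2\delta)$ per non-anchor in $T$. Hence $g(k_0)\le\gamma(0)$.

Opening $h$, $O$, the anchors, all rows and all but $|T|/\Delta$ cells uses $k$ centers. Therefore
$$\frac{\gamma^*}{\mathrm{OPT}_k}\ge\frac{2(1-\theta)^2}{2\theta^2+1/\Delta}>9-\epsilon$$
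for small $\delta$.

Let $M\to\infty$, so that Lemma 2 fails with probability $o(1)$. Define safe solutions as in Theorem 2. By (14) and Lemma 1, safe solutions cost at least $\gamma^*$, and an unsafe member opens more than $2R$ sites of $O$. By (1) and Lemma 2(c), the first unsafe member appears with probability $O(N^{-2R}+M^{-w})=O(N^{-p})$ per iteration. A union bound completes the proof. ∎

## VII. Conclusion

We have shown that the limiting ratio 3 of the GSEMO for discrete $k$-median is tight, and that the limit 9 for $k$-means is tight when the candidate set is part of the instance. Neither heavy-tailed mutation nor a Pareto population lowers these limits. For $k$-median, however, the population reduces the running-time exponent from $2p$ to $p+1$ at the price of $p-1$ extra centers.

It remains open whether the extra centers can be removed from Theorem 3, and whether Theorem 4 holds for the approximate centroid set used in [1]. We have not addressed the tightness of the guarantee in [1] for fair clustering. Our lower bounds also leave room for crossover, non-elitist selection, mutation that uses the geometry of the data, and fitness functions other than the clustering cost.
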